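# Annealed Sign Descent Trains Piecewise Linear Nodes from Equally Spaced Endpoints

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a global training guarantee for the piecewise linear model inside Parametric Piecewise Linear Networks (PPLNs). Song et al. state that annealed gradient descent recovers a piecewise linear signal up to the noise level when it starts near the truth. We remove the need for such a start. Our optimizer begins with $O(1/\Delta)$ equally spaced segments, where $\Delta$ is the length of the shortest true piece, and alternates line fits with sign-gradient steps on the smoothed PPLN loss. Given $m$ samples, it reaches uniform error $O(\text{noise})$ after $O(\log m)$ steps, except in windows of a few sample gaps around the breakpoints. The noise is arbitrary, the constant is absolute, and nothing is assumed about jumps, kinks or amplitudes. We also prove linear convergence from an explicit neighborhood when the model has no spare segments.

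## 1 Introduction

A PPLN node, introduced by Song, Liang, Sun and Huang [1], represents a signal by line segments with trainable endpoints. Adjacent segments need not meet. To give the endpoints a gradient, neighboring lines are blended by sigmoids whose sharpness is set by a temperature $T$.

The main theorem of [1], their Theorem 3.1, concerns fitting this model to noisy samples of an $n$-piece signal. It states that gradient descent, started near the true parameters and run with increasing $T$ and learning rate $O(1/T)$, converges linearly to a fit whose uniform error is of the order of the largest noise value. The theorem does not say how to find such a start. Its argument for the endpoints examines a stationarity condition and gives no step count.

This paper shows that training can start from equal spacing. We keep the smoothed loss, the increasing temperature and endpoint steps of order $1/T$. We change the optimizer in two ways: the endpoints follow the *sign* of their gradient, and the lines are refitted by least squares on their own segments. Section 4 shows that plain gradient steps on a fixed schedule cannot give our guarantee.

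The proof rests on two observations. First, the step lengths can be chosen so that every possible breakpoint is reachable by exactly one endpoint, while no two endpoints can collide. Second, the endpoint gradient contains a sum of squares that stays positive even where adjacent lines cross. It points the right way at every step that matters, unless the breakpoint is already hidden by noise at the current scale.

Our contributions are:

- A global guarantee in $O(\log m)$ steps, covering uniform error, training loss and statistical error (Theorem 3.1).
- A linear rate and an explicit basin for exactly $n$ segments (Theorem 3.2).
- Two corrections to the statement in [1], and matching lower bounds on segments and steps for methods of our type (Section 4).

## 2 Related work

**Gradient training of breakpoints.** The closest global result we know is by Marion and Berthier [2]. They show that two-timescale gradient flow on a network of $O(\Delta^{-1}\log n)$ randomly placed sigmoids learns a piecewise *constant* target in $L^2$. Their loss is the noiseless population loss, their jumps are bounded below, and their time bound is polynomial in the inverse accuracy. They leave finite samples and piecewise affine targets to future work. We borrow their idea that spare endpoints isolate the breakpoints from each other. For a different model and optimizer, we handle both extensions, together with arbitrary noise, uniform error and logarithmic time. Jentzen and Riekert [3] treat continuous piecewise affine targets using random restarts. Kanj and Lee [4] prove local linear convergence for continuous piecewise linear models in high dimension.

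**Segmented regression.** The regression problem itself can be solved by dynamic programming or greedy merging [5, 6]. Our results concern what the PPLN gradient achieves, and we claim no new minimax rate. Smoothed threshold regression is studied in [7], and an overfull initial grid is used in [8]. Optimistic search [9] finds changes in mean with logarithmically many evaluations of a gain function.

**Ingredients of the optimizer.** Eliminating linear parameters by least squares is the idea of variable projection [10], and sign updates are familiar from Rprop [11]. Steps that shrink more slowly than in bisection tolerate wrong decisions near the target. This is the principle of the beta-encoders of Daubechies, DeVore, Güntürk and Vaishampayan [12], and Proposition A.3 is an integer version of it.

## 3 Method

### 3.1 Overview

The model has lines $\pi_1,\dots,\pi_N$ and endpoints $0=t_0<\dots<t_N=1$. Its unsmoothed value is $\pi_i(\tau)$ on $[t_{i-1},t_i)$, with the last interval closed. Let $\phi(z)=1/(1+e^{-z})$. On the same interval, the smoothed value of [1] is

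$$
V^T(\tau)=\pi_i(\tau)+\phi(T(t_{i-1}-\tau))\,(\pi_{i-1}-\pi_i)(\tau)+\phi(T(\tau-t_i))\,(\pi_{i+1}-\pi_i)(\tau),\tag{1}
$$

where terms containing $\pi_0$ or $\pi_{N+1}$ are omitted.

We observe $v_j=V^\star(\tau_j)+\psi_j$ at times $0=\tau_1<\dots<\tau_m=1$. The signal $V^\star$ has lines $\pi^\star_1,\dots,\pi^\star_n$ and breakpoints $t^\star_1<\dots<t^\star_{n-1}$. The smoothed loss is $\mathcal L^T=\sum_j(V^T(\tau_j)-v_j)^2$.

> **Sampling assumption.** For some $\delta>0$, every gap $\tau_{j+1}-\tau_j$ lies in $[\delta,5\delta/4]$.

Arbitrary timestamps can be thinned to satisfy this assumption (Corollary A.5).

We measure positions in samples. Let $\tau(x)$ interpolate $j\mapsto\tau_j$ linearly, and write $t_i=\tau(x_i)$ for $0<i<N$. Set $x_0=\frac12$ and $x_N=m+\frac12$. Segment $i$ holds the samples $I_i=\{j:x_{i-1}\le j\le x_i\}$. A *half-integer* is an element of $\mathbb Z+\frac12$. We write $x_k^\star$ for the half-integer separating the samples of true pieces $k$ and $k+1$.

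### 3.2 Annealed sweeps

When the positions are half-integers, differentiating (1) gives

$$
g_i^T:=\frac{\partial\mathcal L^T}{\partial t_i}=-2T\sum_{j\in I_i\cup I_{i+1}}\phi'(T(\tau_j-t_i))\,(\pi_{i+1}-\pi_i)(\tau_j)\,\big(V^T(\tau_j)-v_j\big).\tag{2}
$$

When $x_i=p$ is an integer, the right side multiplied by $4/T$ tends, as $T\to\infty$, to

$$
g_i^\infty:=(\pi_i(\tau_p)-v_p)^2-(\pi_{i+1}(\tau_p)-v_p)^2.\tag{3}
$$

A **sweep of radius $R$**, for an integer $R\ge1$, starts from half-integer positions with $r=R$. Until $r=0$, it applies

$$
x_i\leftarrow x_i-\eta(r)\,\operatorname{sign}\big(g_i^{T(r)}\big)\quad(0<i<N),\qquad r\leftarrow r-\eta(r).
$$

The endpoints move simultaneously, and $\operatorname{sign}(0)=1$. With $\Lambda$ a sufficiently large absolute constant, the schedule is

$$
\eta(r)=\begin{cases}\max\{1,\lfloor r/4\rfloor\}&r\ge2,\\ 1/2&r\in\{1,\frac12\},\end{cases}
\qquad
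T(r)=\begin{cases}\Lambda/(r\delta)&r\ge1,\\ \infty&r=\frac12.\end{cases}
$$

The positions are integers when $r=\frac12$ and half-integers otherwise. For $r\ge1$ we have $r/7\le\eta(r)\le r/2$. These steps therefore have length $\Theta(1/T)$ in time, and a sweep takes at most $7\log R+2$ steps.

A **refit** replaces each $\pi_i$ by the least-squares line of the samples in $I_i$. This is one gradient step of rate $\frac12$ on the segment's squared error, in an orthonormal basis of lines. A segment with a single sample keeps its slope and is shifted through that sample. Each step and each refit costs $O(m)$ operations.

### 3.3 Training from equal spacing

Call a set of consecutive indices a *block*. Define

$$
\varepsilon=\max_j|\psi_j|,\qquad \nu=\max_{\text{blocks }I}\ |I|^{-1/2}\Big|\sum_{j\in I}\psi_j\Big|.
$$

Let $\mathcal T$ consist of all sample times and all $\tau\in[0,1]$ at distance at least $2\delta$ from every breakpoint.

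**Theorem 3.1 (Informal).** *Suppose every true piece holds at least $\ell\ge9$ samples. Start from $N=O(m/\ell)$ equally spaced segments and run one sweep, refitting before every step and at the end. After $O(\log\ell)$ steps, the unsmoothed output $\hat V$ satisfies, for an absolute constant $C$,*

$$
\sup_{\tau\in\mathcal T}|\hat V(\tau)-V^\star(\tau)|\le C\varepsilon,\tag{4}
$$

$$
\sum_j(\hat V(\tau_j)-v_j)^2\le C\sum_j\psi_j^2,\tag{5}
$$

$$
\sum_j(\hat V(\tau_j)-V^\star(\tau_j))^2\le CN\nu^2.\tag{6}
$$

Appendix A.2 gives the exact parameters and the proof. Noiseless samples are fitted exactly. Since the noise is arbitrary, the theorem applies to every admissible $V^\star$ at once. Thus (5) says that, *for any data*, the final loss is within a constant factor of the global minimum over all piecewise linear functions with at least $\ell$ samples per piece.

For independent centered $\sigma$-sub-Gaussian noise, a union bound gives $\nu^2\le2\sigma^2\log(2m^2/\rho)$ with probability at least $1-\rho$. If the pieces have comparable lengths, we can take $N=O(n)$. Then (6) gives mean squared error $O(\sigma^2n\log(m/\rho)/m)$, which is within a logarithm of the rate for known breakpoints.

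### 3.4 Training with exactly $n$ segments

Without spare segments, one misplaced endpoint corrupts a line that its neighbor relies on. Repeating the sweep removes this corruption at a geometric rate.

**Theorem 3.2 (Informal).** *Let $N=n$, and let each endpoint start within a logarithmically small fraction of the shortest piece length from its breakpoint. After $K$ sweeps, each followed by a refit, the error on $\mathcal T$ is $O(\varepsilon+2^{-K}M)$, where $M$ bounds the differences of adjacent true lines.*

Appendix A.3 gives the formal statement. It requires no initial estimate of the lines and allows continuous kinks.

## 4 Evaluation

Our evaluation is theoretical. The proofs for this section are in Appendix A.4.

### 4.1 Ablation studies

We depart from [1] in the set on which error is measured and in the optimizer. The next proposition shows what fails without these changes.

**Proposition 4.1.**

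1. *No method satisfies (4) with $\mathcal T$ replaced by $[0,1]$.*
2. *Let $N=n=1$. Run plain gradient descent from a non-optimal point with rates $\eta_k\to0$, none of which is the reciprocal of a Hessian eigenvalue. It does not converge linearly.*
3. *Fix any finite schedule of plain gradient steps at finite temperatures. Start from the endpoints of Theorem 3.1, with $m>6H$ in the notation of Appendix A.2. Then (4) fails for some admissible noiseless signal, whether the lines are trained from zero or refitted.*

By item 1, the bound over the whole interval stated in [1] cannot hold as written. By item 2, a single learning rate $O(1/T)$ with $T\to\infty$ does not in general give a linear rate.

### 4.2 Numbers of segments and steps

**Proposition 4.2.** *Consider a method whose $N-1$ endpoints start at prescribed positions and take $K$ steps of prescribed lengths in data-dependent directions. Suppose it fits exactly the noiseless samples of every piecewise constant signal with at least $\ell\ge2$ samples per piece. Then*

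$$
(N-1)2^{K+1}\ge m-2\ell+1.
$$

*If the endpoints finish in order for every choice of directions, then also $N\ge(m-3\ell)/(\ell+2)$.*

The method of Theorem 3.1 belongs to this class. For $m\ge4\ell$, its number of segments is optimal in the class up to a constant factor, and so is its number of steps at that width.

## 5 Conclusion and Future Work

The smoothed PPLN gradient carries enough information to fit jumps and kinks to the noise level, from equal spacing and in logarithmically many steps. It remains open whether a gradient method can do this with $O(n)$ segments when the true pieces have very unequal lengths. Another question is whether the guarantee extends to coefficients predicted by a network.

## A Appendix

### A.1 Limitations

Like the theorem of [1], our results concern the coefficients of one node. They do not establish convergence of unmodified gradient descent. Our sampling assumption is stronger than theirs, and thinning makes the excluded windows proportional to the largest gap. The appendix of [1] asserts a basin as wide as the shortest piece for $N=n$. The basin we prove in that case is smaller by a logarithmic factor. Our constants are large and have not been optimized.

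### A.2 Proof of Theorem 3.1

**Theorem 3.1.** *There are absolute constants $\Lambda$ and $C$ with the following property. Under the sampling assumption, let $R\ge1$ be an integer, $H=2R+1$ and $N=\lfloor m/H\rfloor$. Start from $x_i^0=iH+\frac12$ for $0<i<N$. Run one sweep of radius $R$, refitting before every step and at the end. If every piece of $V^\star$ holds at least $3H$ samples, then (4), (5) and (6) hold for every noise vector $\psi$.*

**Comment.** The informal version takes $H$ to be the largest odd integer at most $\ell/3$.

Rescale time so that $\delta=1$, which changes no gradient sign. With $\kappa=5/4$,

$$
|x-x'|\le|\tau(x)-\tau(x')|\le\kappa|x-x'|.
$$

The letters $c,C$ denote positive absolute constants that may change between occurrences. For an affine function $h$, define

$$
\|h\|=\|h\|_{t,r}:=|h(t)|+r|h'|,\qquad\text{so that}\quad |h(\tau)|\le(1+|\tau-t|/r)\|h\|.\tag{7}
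$$

For a block $U$ and an integer $r\ge1$, put

$$
\varepsilon_r(U)=\frac1r\max\Big\{\Big|\sum_{j\in I}\psi_j\Big|:\ I\subseteq U\text{ a block},\ |I|\le r\Big\}.
$$

The definitions and Cauchy–Schwarz give

$$
\varepsilon_r(U)\le\varepsilon,\qquad r\,\varepsilon_r(U)^2\le\min\Big\{\nu^2,\sum_{j\in U}\psi_j^2\Big\}.\tag{8}
$$

Write $D_k=\pi^\star_{k+1}-\pi^\star_k$, and let $\Pi_Jy$ be the least-squares line of $y$ on a block $J$.

**Proposition A.1 (line fits).** *Let $J$ be a block of size $q\ge2$. Let $t$ be within distance $aq$ of one of its sample times, where $a\ge1$. For every affine $h$ and every vector $y$,*

$$
\sum_{j\in J}h(\tau_j)^2\ge ca^{-2}q\,\|h\|_{t,q}^2,\qquad
\|\Pi_Jy\|_{t,q}\le\frac{Ca}{q}\max_{\text{blocks }I\subseteq J}\Big|\sum_{j\in I}y_j\Big|.
$$

*Proof.* Let $\bar\tau$ be the mean sample time in $J$. Then $|t-\bar\tau|\le(a+\kappa)q$ and

$$
S:=\sum_{J}(\tau_j-\bar\tau)^2=\frac1q\sum_{j<j'}(\tau_j-\tau_{j'})^2\ge\frac{q(q^2-1)}{12}\ge\frac{q^3}{16}.
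$$

The first claim follows from $\sum_Jh(\tau_j)^2=qh(\bar\tau)^2+S(h')^2$. The fitted line has value $q^{-1}\sum_Jy_j$ at $\bar\tau$ and slope $S^{-1}\sum_J(\tau_j-\bar\tau)y_j$. Summation by parts bounds the last sum by $2\kappa q$ times the largest absolute block sum. This gives the second claim. ∎

If $J\subseteq U$ and $|J|\ge\max\{2,r\}$, every block sum of $\psi$ in $J$ is at most $2|J|\varepsilon_r(U)$ in absolute value. Hence

$$
\|\Pi_J\psi\|_{t,r}\le C\Big(1+\frac{\min_{j\in J}|t-\tau_j|}{r}\Big)\varepsilon_r(U).\tag{9}
$$

The next proposition is the main estimate. It shows that a gradient can point away from a breakpoint only if the two true lines nearly agree at the current scale.

**Proposition A.2 (direction of the gradient).** *For every $B\ge1$ there is $\Lambda_0(B)\ge1$ such that the following holds for $\Lambda\ge\Lambda_0(B)$. Let $r\ge1$ be an integer, $T=\Lambda/r$, and let all positions be half-integers. Fix $i$, write $x=x_i$ and $t=t_i$, and assume that $q_-=|I_i|$ and $q_+=|I_{i+1}|$ are at least $2r+1$. Suppose that on $I_i\cup I_{i+1}$,*

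$$
v_j=P(\tau_j)+D(\tau_j)\mathbf 1[j>x+d]+\psi_j+\zeta_j,
$$

*where $P,D$ are affine, $d\in[r/2,r]$ is an integer, and $\zeta_j=0$ for $|j-x|<2r+1$. Put $E=\pi_{i+1}-\pi_i$ and*

$$
X=e^{-q_-/(4r)}\|\pi_{i-1}-\pi_i\|+e^{-q_+/(4r)}\|\pi_{i+2}-\pi_{i+1}\|+\max_je^{-|j-x|/(4r)}|\zeta_j|,
$$

*omitting terms with nonexistent lines. Suppose that $\gamma\ge\varepsilon_r(I_i\cup I_{i+1})$ satisfies*

$$
\|\pi_i-P\|\le B\gamma,\qquad\|D\|+X\le B(\|E\|+\gamma).\tag{10}
$$

*Then $g_i^T\ge0$ implies $\|D\|\le CB^2e^{3\Lambda/2}\gamma$.*

*Proof.* Constants in this proof depend on neither $B$ nor $\Lambda$. Put

$$
w_j=\phi(T(\tau_j-t)),\qquad\omega_j=w_j(1-w_j),\qquad E_j=E(\tau_j),\qquad W=e^{-T(d+1/2)}.
$$

Then $e^{-3\Lambda/2}\le W\le1$, and

$$
\omega_j\le e^{-T|\tau_j-t|},\qquad\omega_jw_j\ge\tfrac18e^{-2T|\tau_j-t|}.
$$

On both segments, (1) reads $V^T(\tau_j)=\pi_i(\tau_j)+w_jE_j+\xi_j$. Here $\xi_j$ is the term involving $\pi_{i-1}$ for $j\in I_i$, and the term involving $\pi_{i+2}$ for $j\in I_{i+1}$. By (2),

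$$
-\frac{g_i^T}{2T}=\sum_j\omega_jE_j\Big(w_jE_j-D(\tau_j)\mathbf 1[j>x+d]+\xi_j-\zeta_j+(\pi_i-P)(\tau_j)-\psi_j\Big).\tag{11}
$$

We bound the contributions in order, using (7) throughout.

*The sum of squares.* Every term $\omega_jw_jE_j^2$ is nonnegative. Keep only those with $|j-x|\le u:=\frac12+\lfloor d/4\rfloor$. There are $2u+1\ge\max\{2,r/4\}$ of them. Checking $d\le3$ and $d\ge4$ separately gives

$$
2\kappa u\le d+\tfrac12-\tfrac d6.
$$

Since $Td/6\ge\Lambda/12$, each kept term has $\omega_jw_j\ge We^{\Lambda/12}/8$. Proposition A.1 yields

$$
\sum_j\omega_jw_jE_j^2\ge c\,rWe^{\Lambda/12}\|E\|^2.
$$

*Samples beyond the breakpoint.* For $j=x+d+\frac12+b$ with $b\ge0$, we have $\omega_j\le We^{-b/r}$ and $|\tau_j-t|\le2(r+b)$. Since $\sum_{b\ge0}e^{-b/r}(1+b/r)^2\le Cr$, the term containing $D$ contributes at most $CrW\|E\|\|D\|$ in absolute value.

*The outer lines.* If $\pi_{i+2}$ exists, then for $j\in I_{i+1}$,

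$$
\omega_j\,\phi(T(\tau_j-t_{i+1}))\le e^{-T(t_{i+1}-t)}\le e^{-Tq_+}\le We^{-q_+/(2r)},
$$

because $q_+\ge2d+1$. These $\xi_j$ contribute at most

$$
Wq_+e^{-q_+/(2r)}(1+\kappa q_+/r)^2\,\|E\|\,\|\pi_{i+2}-\pi_{i+1}\|\le CrW\|E\|X.
$$

The same argument applies to $I_i$.

*The term $\zeta$.* If $\zeta_j\ne0$, then $|j-x|\ge2d+1$, so $\omega_j\le We^{-|j-x|/(2r)}$. Thus $\omega_j|\zeta_j|\le WXe^{-|j-x|/(4r)}$, and the contribution is at most $CrW\|E\|X$.

*The error of the left line.* Since $\omega_j\le e^{-|j-x|/r}$, this contributes at most $Cr\|E\|\|\pi_i-P\|$.

*The noise.* Starting from $x$, cut each of the two segments into blocks of $r$ indices, the last possibly shorter. On block number $b\ge0$, both $\omega_j$ and $E_j$ are monotone, with $\omega_j\le e^{-b}$ and $|E_j|\le C(b+1)\|E\|$. The maximum absolute value and the total variation of $\omega_jE_j$ on this block are therefore at most $C(b+1)e^{-b}\|E\|$. Partial sums of $\psi$ in the block are at most $r\gamma$ in absolute value. Summing by parts and then over $b$ bounds the contribution by $Cr\|E\|\gamma$.

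Inserting these bounds and (10) into (11) gives

$$
-\frac{g_i^T}{2T}\ge r\|E\|\Big(W\big(ce^{\Lambda/12}-CB\big)\|E\|-CB\gamma\Big).
$$

Choose $\Lambda_0(B)$ so that $ce^{\Lambda_0/12}-CB\ge1$. If $g_i^T\ge0$, then either $E=0$ or the bracket is nonpositive. In both cases $\|E\|\le CBe^{3\Lambda/2}\gamma$, and (10) bounds $\|D\|$. ∎

Reflecting time gives the corresponding statement for a breakpoint on the left. Below we always reflect so that it lies on the right.

**Proposition A.3 (sweeps).** *Suppose an endpoint starts within $R$ of a half-integer $x^\star$ and finishes at $\hat x\ne x^\star$. Then at some step, with radius $r$ and position $x$, it moves away from $x^\star$ while $r/2\le|x-x^\star|\le r$. Moreover $|\hat x-x|\le r$.*

*Proof.* The inequality $|x-x^\star|\le r$ holds at the start and fails at the end. Take the first step that breaks it, and let $d=|x-x^\star|\le r$ and $\eta=\eta(r)$.

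If $r=\frac12$, then $d=\eta=\frac12$, so the move is away from $x^\star$. If $r\ge1$, then $\eta\le r/2$ gives $|d-\eta|\le r-\eta$. So the move is again away, and $d>r-2\eta$. For $r\ge4$ this gives $d>r/2$. For $r=1,2,3$, integrality gives $d\ge1,1,2$ respectively.

The last claim holds because the steps from radius $r$ onward have total length $r$. ∎

We call this step the *miss* of the endpoint. If $\hat x=x^\star$, there is no miss.

**Corollary A.4 (cost of a miss).** *Suppose every true piece holds more than $4R$ samples, and each $x_k^\star$ is assigned an endpoint starting within $R$ of it. Let $\bar V$ have the true lines, with each breakpoint moved to the final location of its assigned endpoint. Then $\beta=V^\star-\bar V$ is supported on disjoint intervals $J_k$, one per breakpoint, and:*

- *With no miss, $J_k\cap\mathcal T$ is empty.*
- *With a miss at radius $r\ge1$ and time $t$, the interval $J_k$ holds at most $2r$ samples, and $|\beta|\le3\|D_k\|_{t,r}$ on it.*
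- *With a miss at radius $\frac12$ and position $p$, we have $J_k\cap\mathcal T=\{\tau_p\}$ and $|\beta(\tau_p)|=|D_k(\tau_p)|$.*

*Proof.* Let $J_k$ be the left-closed, right-open interval between $t_k^\star$ and $\tau(\hat x)$. These intervals are disjoint because $|\hat x-x_k^\star|\le2R$, and $\beta=\pm D_k$ on $J_k$. The samples in $J_k$ are the indices between $x_k^\star$ and $\hat x$. In the first and third cases, $J_k$ lies within $3\kappa/2<2$ of $t_k^\star$. In the second, both $x_k^\star$ and $\hat x$ lie in $[x-r,x+r]$. So $J_k$ lies within $\kappa(r+\frac12)\le2r$ of $t$, and (7) applies. ∎

*Proof of Theorem 3.1.*

**Step 1: each breakpoint is isolated.** At radius $r$, each endpoint has moved by at most $R-r$. Hence

$$
x_i-x_{i-1}\ge H-2(R-r)=2r+1\qquad(1\le i\le N).\tag{12}
$$

The ranges $[x_i^0-R,x_i^0+R]$ cover consecutive half-integers without overlap. Since

$$
3H+\tfrac12\le x_k^\star\le m-3H+\tfrac12<(N-2)H+\tfrac12,
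$$

each $x_k^\star$ lies in the range of exactly one endpoint $i$, with $3\le i\le N-2$. Assign this endpoint to it.

Let $U_k$ be the samples of true pieces $k$ and $k+1$. Throughout the sweep, $I_{i-1},\dots,I_{i+2}\subseteq U_k$. Indeed, $x_{i-2}\ge x_k^\star-2H-2R>x_k^\star-3H$, and likewise $x_{i+2}<x_k^\star+3H$ if $i+2<N$. If $i+2=N$, the displayed bound leaves no room for a later breakpoint.

Fix $k$, and write $\varepsilon_r=\varepsilon_r(U_k)$, $P=\pi_k^\star$ and $D=D_k$.

**Step 2: a miss at radius $r\ge1$ implies $\|D\|\le C\varepsilon_r$.** Here $x_k^\star=x+d$ with $d\in[r/2,r]$, and $g_i^T\ge0$. Let

$$
G=\Pi_{I_{i+1}}\big(D\,\mathbf 1[j>x_k^\star]\big).
$$

By (12), the refitted lines $\pi_{i-1},\pi_i,\pi_{i+1},\pi_{i+2}$ are $P,\ P,\ P+G,\ P+D$, each plus the fit of the noise on its own segment. Therefore (9) gives, with $\zeta=0$,

$$
\|\pi_i-P\|\le C\varepsilon_r,\qquad\|E-G\|\le C\varepsilon_r,\qquad X\le C(\|E\|+\|D\|+\varepsilon_r).\tag{13}
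$$

In the last bound, the exponentials in $X$ absorb the factors $1+q_\pm/r$ coming from (9).

We claim that $\|G\|\ge c\|D\|$. The line $D-G$ is the fit of a vector with at most $r$ nonzero entries, each at most $3\|D\|$ in absolute value. Proposition A.1 gives $\|D-G\|\le C_0(r/q_+)\|D\|$ for an absolute $C_0$. This proves the claim if $q_+\ge2C_0r$.

Otherwise, note that $I_{i+1}$ contains the $r+1$ samples immediately after $x_k^\star$. Proposition A.1, the normal equations and (7) give

$$
cr\|D\|^2\le\sum_{j\in I_{i+1},\ j>x_k^\star}D(\tau_j)^2=\sum_{j\in I_{i+1}}G(\tau_j)D(\tau_j)\le Cr\|G\|\|D\|.
$$

This proves the claim in the remaining case.

The claim and (13) establish (10) with $\gamma=\varepsilon_r$ and an absolute $B$ independent of $\Lambda$. Fix an absolute $\Lambda\ge\Lambda_0(B)$ and apply Proposition A.2.

**Step 3: a miss at radius $\frac12$ implies $|D(\tau_p)|\le C\varepsilon_1$.** Here $x_i=p$, $x_k^\star=p+\frac12$ and $g_i^\infty\ge0$. The block $I_i$ lies in piece $k$, so $|\pi_i(\tau_p)-v_p|\le C\varepsilon_1$. By (3), also $|\pi_{i+1}(\tau_p)-v_p|\le C\varepsilon_1$.

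On $I_{i+1}$ the data equal $(P+D)-D(\tau_p)e_p+\psi$, where $e_p$ is the coordinate vector at $p$. Let $\Pi$ be the orthogonal projection onto affine vectors on this block. The residual at $p$ satisfies

$$
|v_p-\pi_{i+1}(\tau_p)|\ge|D(\tau_p)|\,\|e_p-\Pi e_p\|_2^2-C\varepsilon_1.
$$

By (12), the block contains $p,p+1,p+2$. Put $\theta=(\tau_{p+1}-\tau_p)/(\tau_{p+2}-\tau_{p+1})\le\kappa$. The vector $z=(1,-1-\theta,\theta,0,\dots,0)$ is orthogonal to all affine vectors and has $\|z\|_2^2\le8$. Since $\langle z,e_p-\Pi e_p\rangle=1$, we get $\|e_p-\Pi e_p\|_2^2\ge\frac18$, as required.

**Step 4: the final refit.** Corollary A.4, Steps 2 and 3, and (8) give

$$
\sup_{\mathcal T}|\beta|\le C\varepsilon,\qquad\sum_j\beta(\tau_j)^2\le C\min\Big\{n\nu^2,\sum_j\psi_j^2\Big\}.\tag{14}
$$

The second bound uses that each index belongs to at most two of the sets $U_k$.

At the samples, $v=\bar V+\beta+\psi$, and $\bar V$ is affine on every final segment. On a segment with at least two samples, $\hat V-\bar V=\Pi_{I_i}(\beta+\psi)$. Proposition A.1 bounds this by $C\varepsilon$ on the whole segment, so (14) gives (4) there.

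Now consider a segment with a single sample $p$. Its error at $\tau_p$ is $|\psi_p|$. It is neither the first nor the last segment, since those hold at least $R+1$ samples. By (12), its endpoints were at $p-1$ and $p+1$ before the last step, so its slope was fitted on $\{p-1,p,p+1\}$. If these three samples lie in one true piece, the slope error is at most $C\varepsilon$, and (4) follows. Otherwise the segment lies within $3\kappa/2<2$ of a breakpoint and meets $\mathcal T$ only at $\tau_p$. This proves (4).

Finally, let $\Pi$ be the orthogonal projection of $\mathbb R^m$ onto vectors that are affine on each final segment. At the samples,

$$
v-\hat V=(\mathrm{Id}-\Pi)(\beta+\psi),\qquad\hat V-V^\star=\Pi\psi-(\mathrm{Id}-\Pi)\beta.
$$

The first identity and (14) give (5). On a segment of $q$ samples, the entries of $\Pi\psi$ are at most $C\nu/\sqrt q$ in absolute value, by Proposition A.1 for $q\ge2$ and directly for $q=1$. Hence $\|\Pi\psi\|_2^2\le CN\nu^2$. Since $n\le N$, the second identity gives (6). ∎

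**Corollary A.5 (arbitrary timestamps).** *In the original time units, let $0=\tau_1<\dots<\tau_m=1$ be arbitrary, with largest gap $h$. Suppose every true piece has length at least $\Delta\ge45h$. After thinning the samples, one sweep with $O(1/\Delta)$ segments and $O(\log(\Delta/h))$ steps has error at most $C\varepsilon$ at every point of $[0,1]$ at distance at least $8h$ from the breakpoints.*

*Proof.* Keep $\tau_1$, and repeatedly keep the first sample at least $4h$ beyond the last one kept. The new gaps lie in $[4h,5h]$. At most $1+1/(4h)$ samples remain, and each piece retains at least $\lfloor\Delta/(5h)\rfloor\ge9$. Apply Theorem 3.1 on their span, with $\delta=4h$. The remaining part of $[0,1]$ is shorter than $4h$. The error is affine from the second-to-last kept sample onward and is bounded at the last two kept samples, so the bound extends with a factor of $3$. ∎

### A.3 Proof of Theorem 3.2

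**Theorem 3.2.** *There are absolute constants $\Lambda,c_0,C>0$ with the following property. Under the sampling assumption, let $N=n\ge2$, and let every true piece hold at least $\ell$ samples. Suppose $0<A\le\max_{[0,1]}|D_k|\le M$ for every $k$. Let the half-integers $x_k^0$ and the integer $R\ge1$ satisfy*

$$
|x_k^0-x_k^\star|\le R\le\frac{c_0\,\ell}{\log\big(2mM/(\ell A)\big)}.
$$

*Refit at $x^0$. Then repeat this cycle: reset the endpoints to $x^0$, run a sweep of radius $R$ with the lines fixed, and refit. After $K\ge1$ cycles,*

$$
\sup_{\mathcal T}|\hat V-V^\star|\le C(\varepsilon+2^{-K}M).
$$

*If $|D_k|>C\varepsilon$ at both samples adjacent to $x_k^\star$ for every $k$, then for all large $K$ the output is exactly the least-squares fit on the true partition of the samples.*

*Proof.* Again take $\delta=1$, and let $c_0\le1/12$. The logarithm exceeds $1$, so $R\le c_0\ell$. Every endpoint stays within $2R$ of its true position. Every segment therefore holds at least $\ell-4R\ge2\ell/3\ge2R+1$ samples.

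Let $S_k$ be the set of real times within distance $\ell$ of true piece $k$. It always contains learned segment $k$. At the start of a cycle, put

$$
\gamma=\varepsilon+\max_k\sup_{S_k}|\pi_k-\pi_k^\star|.
$$

Since $S_k$ has length at least $2\ell$, the slope of $\pi_k-\pi_k^\star$ is at most $\gamma/\ell$ in absolute value.

Consider a miss of endpoint $i$ at radius $r\ge1$, and set $P=\pi_i^\star$ and $D=D_i$. Then

$$
\|\pi_i-P\|\le2\gamma,\qquad\|E-D\|\le4\gamma.
$$

The two adjacent segments may contain samples of pieces $i-1$ and $i+2$. We put their deviations from $P$ and $P+D$ into $\zeta$. These satisfy $|\zeta_j|\le M$ and occur only where $|j-x|\ge\ell-r\ge2\ell/3$. The errors of the outer lines have norm at most $C(1+q_\pm/r)\gamma$, and $\|D_{i\pm1}\|\le3M$. Therefore

$$
X\le C\gamma+7Me^{-\ell/(6r)}.
$$

By (7), $A\le3(m/r)\|D\|$. With $y=\ell/r\ge12\log(2mM/(\ell A))$, it follows that

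$$
Me^{-y/6}\le3\,\frac{mM}{\ell A}\,ye^{-y/6}\|D\|\le\tfrac32\,ye^{-y/12}\|D\|\le C\|D\|.
$$

Thus (10) holds with an absolute $B$ independent of $\Lambda$ and $c_0$. Fix $\Lambda\ge\Lambda_0(B)$. Proposition A.2 gives $\|D\|\le C\gamma$.

For a miss at radius $\frac12$ with $x_i^\star=p+\frac12$, we have $|\pi_i(\tau_p)-v_p|\le\gamma$ and $|\pi_{i+1}(\tau_p)-v_p|\ge|D(\tau_p)|-\gamma$. So (3) gives $|D(\tau_p)|\le2\gamma$.

Corollary A.4 now shows that $|\beta|\le C\gamma$ on $\mathcal T$, and that $\beta$ is nonzero at no more than $4R$ samples of any segment. The refitted line is $\pi_k^\star+\Pi_{I_k}(\psi+\beta)$. Every point of $S_k$ is within $C|I_k|$ of a sample of $I_k$, so Proposition A.1 gives

$$
\gamma_{\mathrm{new}}\le C\varepsilon+C\frac R\ell\,\gamma\le C\varepsilon+\frac\gamma2
$$

for sufficiently small $c_0$.

The same calculation for the initial refit, where $|\beta|\le M$, gives $\gamma_0\le C\varepsilon+M$. Hence $\gamma_K\le C\varepsilon+2^{-K}M$. After cycle $K$, the error on $\mathcal T$ is at most $\gamma_K+C\gamma_{K-1}$, which proves the bound.

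If an endpoint finishes cycle $K$ away from $x_k^\star$, then $J_k$ contains a sample adjacent to $x_k^\star$, and $|D_k|\le C\gamma_{K-1}$ there. With a sufficiently large constant, the last hypothesis excludes this for all large $K$. ∎

### A.4 Proofs for Section 4

*Proof of Proposition 4.1.*

(1) Take $a<b$ strictly between the same two consecutive sample times. The signals $\mathbf 1[\tau\ge a]$ and $\mathbf 1[\tau\ge b]$ give identical noiseless data and differ by $1$ on $[a,b)$. Any output has uniform error at least $\frac12$ for one of them, although $\varepsilon=0$. A good initialization does not help, since $a$ and $b$ can be arbitrarily close.

(2) With one segment, the loss is a fixed quadratic with positive definite Hessian $Q$. The parameter error obeys $e_{k+1}=(\mathrm{Id}-\eta_kQ)e_k$ and never vanishes. Since $\eta_k\to0$, the ratio $\|e_{k+1}\|_2/\|e_k\|_2$ tends to $1$.

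(3) Take a step from $0$ to $\lambda$ at position $3H+\frac32$. By induction over the finite schedule, the lines and residuals are $O(\lambda)$ as $\lambda\to0$. By (2), the endpoints move by $O(\lambda^2)$. For small $\lambda>0$, no endpoint crosses a sample. One segment then contains three consecutive samples with values $0,\lambda,\lambda$, which no line fits. ∎

*Proof of Proposition 4.2.* A jump at a half-integer $y$ makes the samples $y-\frac32,\ y-\frac12,\ y+\frac12$ non-collinear. Some endpoint must therefore finish in the window $(y-\frac32,y+\frac12]$. There are $m-2\ell+1$ admissible values of $y$ and at most $(N-1)2^K$ reachable positions. Each position lies in at most two windows, which proves the first bound.

For the second, consider signals with two jumps, at $y_w=\ell+\frac12+w(\ell+2)$ and $y_w+\ell$, for integers $0\le w\le(m-3\ell)/(\ell+2)$. All their windows are disjoint. Let $a_w<b_w$ be indices of endpoints serving the two windows of signal $w$. Because the order holds for every choice of directions, each reachable final position of an endpoint is at most each reachable final position of the next. Hence $a_w<b_w\le a_{w+1}$. The indices $a_w$ are distinct, and counting them proves the bound. ∎
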